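# On the Pooling Gain of LRU Caching: A Sharp Memory Threshold for Disjoint Poisson Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** For request flows without common data items, the Che approximation predicts that a pooled Least Recently Used (LRU) cache never beats the best static separation. In the exact model it can, because the flows share their fluctuations. We determine how much memory this gain can be worth. Consider a fixed number $M\ge2$ of flows with disjoint catalogs and independent Poisson requests, where the items of flow $k$ have a fixed integer size $s_k$. We compare the overall miss probability of a pool of capacity $x$ with that of the best separation of capacity $x+d$, in the worst case over all request rates and popularities. Separation comes within a factor $1+o(1)$ of pooling if and only if
$$d\ \ge\ \Big(\tfrac12\big(\textstyle\sum_k s_k-\min_k s_k\big)-o(1)\Big)\ln x .$$
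For unit sizes we also describe the gain below this threshold. The worst-case ratio is $\ln x+O(1)$ at $d=0$. Its leading term falls linearly and vanishes at $d=M-1$, where the ratio is $\Theta((\ln x)^{1-1/M})$. For $M-1\le d\le\ln x$, the ratio has order $y^{1-1/M}$ with $y=(\ln x)/d$, up to a factor $(1+\ln y)^{3/2}$.

## I. Introduction

Several request flows can share one LRU cache, or each can be given a private part of it. Tan, Quan, Ji and Shroff [1] compare these designs for large caches. They show that pooling benefits from common data items and adapts to changing request rates. For stationary Zipf flows without common items, however, pooling at best ties with the optimal separation.

The usual reason for pooling a resource is that independent fluctuations partly cancel. This reason plays no role in that conclusion. We ask how much cache space it can be worth when the popularities are arbitrary.

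### A. Background

An LRU cache holds the most recently requested items that fit in it. The Che approximation [4], [5] replaces this set by the items requested in a window of deterministic length. Under that approximation, a separation that gives each flow its mean share of the pool reproduces the pool's miss probability [2], [3]. Any gain from pooling must therefore come from the fluctuations that the approximation discards.

The space occupied by a flow in such a window can have a standard deviation of order $\sqrt x$. By analogy with queueing, one might expect private caches to need margins of that order. The actual margin is logarithmic, with an explicit constant.

### B. The pooling gain puzzle

Three cases, each with two disjoint flows and unit sizes, show the range of behavior.

**Case 1: No gain.** For Zipf popularities with exponents above one, pooling and optimal separation are asymptotically equivalent [1, Theorem 3].

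**Case 2: A gain that one slot removes.** Give each flow $h$ items of rate $1$ and one item of rate $\eta\to0$, and let $x=2h+1$. The pool lends its spare slot to whichever flow needs it, and misses at rate about $\eta$. The best separation misses at rate about $(1+H_h)\eta$, where $H_h$ is the harmonic number. With one more slot, separation stores everything.

**Case 3: A gain that survives.** Replace each rare item by a long tail of rare items. With suitable parameters, pooling wins by a factor of order $\sqrt{\ln x}$ against a separation with one extra slot. With other parameters, it wins by a fixed factor above one against a separation with $0.49\ln x$ extra slots. No workload achieves this against $0.5\ln x$ extra slots as $x\to\infty$.

### C. Summary of contributions

All results concern the overall stationary miss probability, for a fixed number of disjoint Poisson flows with one fixed item size per flow.

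(1) We find, to leading order, the extra space that is necessary and sufficient for separation to match pooling asymptotically on all such workloads (Theorem 1). The total is $\frac12\ln x$ items for every flow except one with the smallest items.

(2) For unit sizes, we describe the gain below the threshold (Theorem 2). There is a transition at exactly $M-1$ extra slots, followed by a power law with exponent $1-1/M$. For $d>M-1$ our bounds on this power law differ by a logarithmic factor.

(3) We construct workloads that prove the lower bounds. They depend on $x$ and are far from Zipf, so they are consistent with [1].

### D. Related work

The closest results are those of [1]–[3]. Dehghan et al. [3] prove that separation is at least as good as pooling in Fagin's scaling limit [4], and for finite caches under the Che approximation. They remark that pooling can win in small systems. Theorem 2 shows that, measured by misses, its worst-case advantage grows with the cache size.

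Fricker et al. [6] explain the Che approximation by a central limit theorem, and Jiang et al. [7] bound its additive error. Additive bounds do not settle our question, because the miss probability may be much smaller than the error. Coffman and Ryan [8] compared fixed and dynamic partitions in a model with Gaussian working set sizes. Here a Gaussian model arises as a limit of the exact LRU system, with a constraint on its curvature that produces the threshold.

Distribution-free comparisons of LRU with the optimal policy go back to Franaszek and Wagner [9]. Kumar et al. [10] give recent bounds, including a logarithmic lower bound from a workload like one flow of Case 2. Lemma 1(b) is a bound of this kind, for which we claim no priority. Its proof uses the conditioning argument of priority sampling [12]. Lemma 1(a) is due to van den Berg and Towsley [11].

Comparing policies with unequal memory follows Sleator and Tarjan [17]. Lemma 4 rests on two ideas from economics: Pratt's risk premium [13], and Wilson's observation that risk tolerances add under optimal sharing [14].

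## II. Model and intuitive results

Fix $M\ge2$ and positive integers $s_1,\dots,s_M$, with $\bar s=\max_ks_k$. A *workload* consists of $M$ disjoint countable catalogs. Items of flow $k$ have size $s_k$. Item $i$ is requested by a Poisson process of rate $p_i>0$. These processes are independent, and $\sum_ip_i<\infty$.

In stationarity, the *age* $\tau_i$ of item $i$ is the time since its last request. The ages are independent exponential variables with rates $p_i$ (see [15]). Let $N_k(t)$ count the items of flow $k$ with age at most $t$, and put
$$S(t)=\sum_ks_kN_k(t),\qquad m_k(t)=\mathbb EN_k(t),\qquad R_k(t)=m_k'(t)=\sum_{i\in k}p_ie^{-p_it}.$$
Here $i\in k$ means that item $i$ belongs to flow $k$. Write $R=\sum_kR_k$, and note that $\operatorname{Var}N_k(t)\le tR_k(t)$. A superscript $-i$ means that item $i$ is omitted.

A pool of capacity $x$ holds item $i$ exactly when $S(\tau_i)\le x$. The miss rates of the pool, and of flow $k$ alone with $n\ge0$ slots, are
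$$P_p(x)=\sum_ip_i\,\mathbb P[S(\tau_i)>x],\qquad f_k(n)=\sum_{i\in k}p_i\,\mathbb P[N_k(\tau_i)>n].$$
The optimal separation has miss rate
$$P_s^*(x)=\min\Big\{\sum_kf_k(n_k):\ \sum_ks_kn_k\le x\Big\}.$$
Dividing by $\sum_ip_i$ turns these rates into miss probabilities.

**Definition 1.** For integers $x\ge\bar s$ and $d\ge0$, the *pooling gain* is
$$G(x,d)=\sup\frac{P_s^*(x+d)}{P_p(x)},$$
where the supremum is over all workloads with $P_p(x)>0$.

By monotone convergence, it suffices to consider finite catalogs, and we do so in all lemmas. The ratio is unchanged when all rates are multiplied by a constant. Also $G\ge1$, since both miss probabilities tend to one for large uniform catalogs.

Throughout, $L=\ln x$, $H_n=\sum_{j=1}^n1/j$, and
$$D=\frac12\Big(\sum_ks_k-\min_ks_k\Big).$$

**Main Result (Intuitive Description).** *In this model, sharing fluctuations is worth at most about $D\ln x$ units of cache space, and some workloads realize this value.*

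**Heuristic explanation.** In the Che approximation, flow $k$ holds $m_k(t)$ items and misses at rate $R_k(t)$. Eliminating $t$ gives a convex miss curve $\phi$, so fluctuations increase the mean miss rate. To second order, the number of slots that offsets them is
$$\frac{\phi''}{2|\phi'|}\operatorname{Var}N_k(t)\ \le\ \frac t2\cdot\frac{\operatorname{Var}\Lambda}{\mathbb E\Lambda},$$
where $\Lambda$ is the request rate of an item being evicted. Only $O(x)$ items have $p_it>1$, so items with $p_it$ well above $\ln x$ are almost never evicted. A private cache thus pays at most $\frac12s_k\ln x$ in space. The pool pays a single weighted average of these premiums, which can be as low as the smallest one.

The proofs do not rely on this heuristic. They use two standard facts about a sum $Y$ of independent Bernoulli variables. By [16],
$$\mathbb P[Y\ge\lfloor\mathbb EY\rfloor]\ge\tfrac12,\qquad \mathbb P[Y\le\lceil\mathbb EY\rceil]\ge\tfrac12. \tag{1}$$
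Since the law of $Y$ is log-concave, for integers $n,i,j\ge0$,
$$\mathbb P[Y\ge n+i+j]\,\mathbb P[Y\ge n]\le\mathbb P[Y\ge n+i]\,\mathbb P[Y\ge n+j]. \tag{2}$$

## III. Miss rates of competing flows

This section states four lemmas. Their proofs are in Section VII.

### A. A single flow

Drop the index $k$, and define the measure
$$\nu_n(A)=\sum_ip_i\,\mathbb P[\tau_i\in A,\ N(\tau_i)>n].$$
It has total mass $f(n)$ and density $\sum_ip_i^2e^{-p_it}\,\mathbb P[N^{-i}(t)\ge n]$. Put $\ell_n=\ln(4n+4)+4H_n$.

**Lemma 1.** *(a) The sequence $f(n)$ is nonincreasing and convex.*

*(b) If the items outside some set of $n$ items have total rate $\varepsilon$, then $f(n)\le(1+H_n)\varepsilon$.*

*(c) If $\mathbb P[N(t)>n]\le1/2$, then $\nu_n([0,t])\le(\ell_n/t)\,\mathbb E(N(t)-n)_+$.*

Items older than $t$ contribute at most $R_k(t)$ to the miss rate. Hence part (c) and (1) give
$$f_k(n)\le R_k(t)+\frac{\ell_n}{t}\,\mathbb E(N_k(t)-n)_+\qquad\text{for } n\ge m_k(t). \tag{3}$$

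### B. A product inequality

If all private caches overflow together, then the pool overflows. The next lemma turns this observation into a bound on miss rates.

**Lemma 2.** *Assume unit sizes and $P=P_p(x)>0$. Let $c\ge0$ be an integer and let $B\ge2\ell_{x+Mc}P/(c+1)$. For every nonempty set $K$ of flows and all integers $n_k\ge0$ with $\sum_{k\in K}n_k=x+(M-1)c$,*
$$\prod_{k\in K}\min\Big\{\frac{f_k(n_k)}B,\ \frac12\Big\}\le\frac PB .$$

### C. A Gaussian correction to the Che approximation

The threshold is decided by workloads whose fluctuations have order $L$. We measure time so that the relevant window also has length $L$.

**Lemma 3.** *Consider workloads indexed by $x\to\infty$, with $m_k(L)=O(x)$ and $R_k(L)=O(L)$. Along a subsequence, for every $k$,*
$$\frac1L\sum_{i\in k}p_ie^{-p_iL}\delta_{p_i}\Rightarrow\kappa_k,\qquad \frac{\operatorname{Var}N_k(L)}{L^2}\to\sigma_k^2\le\kappa_k(\{0\}), \tag{4}$$
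*where $\kappa_k$ is a finite measure on $[0,1]$. Let $\xi_k\sim\mathcal N(0,\sigma_k^2)$ be independent, and put*
$$r_k(v)=\int e^{-\lambda v}\kappa_k(d\lambda),\qquad g_k(v)=\int_0^vr_k(u)\,du .$$
*For $\kappa_k\ne0$, let $\phi_k(y)=r_k(g_k^{-1}(y))$ if $y<g_k(\infty)$, and $\phi_k(y)=0$ otherwise. The following hold along any subsequence satisfying (4).*

*(a) If $\kappa_k\ne0$ and $(n-m_k(L))/L\to y\in\mathbb R$, then $n\ge0$ eventually and $f_k(n)/L\to\mathbb E\phi_k(y-\xi_k)$.*

*(b) If some $\kappa_k\ne0$ and $(x-\mathbb ES(L))/L\to y\in\mathbb R$, then*
$$\liminf\frac{P_p(x)}L\ge\mathbb E\sum_kr_k(T),\qquad T=\inf\Big\{v:\sum_ks_k\big(g_k(v)+\xi_k\big)>y\Big\}\in(-\infty,\infty].$$
*If the item rates are uniformly bounded, $P_p(x)/L$ converges to this lower bound.*

*(c) Each $\phi_k$ is nonnegative, nonincreasing, convex and 1-Lipschitz. If $\sigma_k>0$, it is smooth and $\sigma_k^2\phi_k''\le-\phi_k'$.*

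The curvature bound in (c) limits what sharing can achieve, even if the space is divided optimally after the fluctuations are seen.

**Lemma 4.** *Let $K$ be a nonempty set of flows. For $k\in K$, let $\zeta_k\sim\mathcal N(0,\omega_k)$ be independent, and let $\psi_k:\mathbb R\to[0,\infty)$ be nonincreasing, convex and Lipschitz. Whenever $\omega_k>0$, assume that $\psi_k$ is smooth and $\omega_k\psi_k''\le-s_k\psi_k'$. Put $\zeta=\sum_K\zeta_k$ and $W(z)=\inf_{\sum z_k=z}\sum_K\psi_k(z_k)$. Then, for all $z$,*
$$\inf_{\sum z_k=z+D}\ \sum_{k\in K}\mathbb E\psi_k(z_k-\zeta_k)\ \le\ \mathbb EW(z-\zeta).$$

## IV. The gain of pooling over separation

### A. The memory threshold

**Theorem 1.** *In the model of Section II, with $M$ and the sizes fixed, let $d(x)\ge0$ be integers. Then*
$$\lim_{x\to\infty}G(x,d(x))=1\quad\Longleftrightarrow\quad\liminf_{x\to\infty}\frac{d(x)}{\ln x}\ge D .$$
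*For unit sizes the threshold is $\frac{M-1}2\ln x$.*

Sufficiency is proved in Section VII-E, and necessity in Example 1.

**Corollary 1.** *Fix a workload with infinitely many items. If $P_p(x-\lceil D\ln x\rceil)\sim P_p(x)$, then $\limsup_{x\to\infty}P_s^*(x)/P_p(x)\le1$.*

*Proof.* Let $x'=x-\lceil D\ln x\rceil$. By Theorem 1, $P_s^*(x)\le P_s^*(x'+\lceil D\ln x'\rceil)\le(1+o(1))P_p(x')$. ∎

The hypothesis holds for every regularly varying miss curve. Corollary 1 thus extends the inequality in [1, Theorem 3] beyond Zipf flows, with no condition on the individual popularities.

### B. Below the threshold

**Theorem 2.** *In the model of Section II, assume unit sizes. The following hold as $x\to\infty$, with constants that depend only on $M$.*

*(i) $G(x,0)=\ln x+O(1)$, and for $0\le d\le M-1$,*
$$G(x,d)=\Big(1-\frac d{M-1}\Big)\ln x+O\big((\ln x)^{1-1/M}\big).$$

*(ii) $G(x,M-1)=\Theta\big((\ln x)^{1-1/M}\big)$.*

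*(iii) There are $C_1,C_2>0$ such that, for $M-1\le d\le\ln x$ and $y=(\ln x)/d$,*
$$\frac{C_1\,y^{1-1/M}}{(1+\ln y)^{3/2}}\le G(x,d)\le C_2\,y^{1-1/M}.$$

*Proof.* The lower bounds are Examples 2–4. For the upper bounds, write $P=P_p(x)$.

Suppose $M-1\le d\le L$. Put
$$c=\Big\lfloor\frac d{M-1}\Big\rfloor-1,\qquad b=\max\Big\{\frac{2\ell_{x+Mc}}{c+1},\,2^{M+1}\Big\}=O(y).$$
Let $n_k^*$ be the least $n$ with $f_k(n)\le b^{1-1/M}P$. We claim that $\sum_kn_k^*\le x+(M-1)(c+1)$.

If not, let $K=\{k:n_k^*\ge1\}$. Then $\sum_K(n_k^*-1)\ge x+(M-1)c$, so we can choose $0\le n_k<n_k^*$ with $\sum_Kn_k=x+(M-1)c$. Apply Lemma 2 with $B=bP$. Every factor exceeds $b^{-1/M}$, so the product exceeds $1/b=P/B$. This contradiction proves the claim.

The allocation $(n_k^*)$ therefore fits in $x+d$ slots, and $G(x,d)\le Mb^{1-1/M}$. This gives the upper bounds in (ii) and (iii).

For (i), give each flow as many slots as it has items among the $x$ most popular. The remaining items have total rate at most $P$, because the pool holds only $x$ items. Lemma 1(b) yields $P_s^*(x)\le(1+H_x)P$.

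By Lemma 1(a), $P_s^*$ is an infimal convolution of convex sequences, and so is convex. Interpolating between $x$ and $x+M-1$ gives, for $0\le d\le M-1$,
$$G(x,d)\le\Big(1-\frac d{M-1}\Big)(1+H_x)+\frac d{M-1}\,G(x,M-1).\qquad∎$$

### C. Engineering implications

For stationary disjoint flows, fluctuations are a weak reason to pool. A separation tuned to the popularities recovers their whole asymptotic benefit with $D\ln x$ extra space. For unit sizes, the first $M-1$ extra slots already remove the leading term of the worst-case loss.

These statements concern the overall miss probability, and Theorem 1 gives no rate of convergence. They leave intact the advantages of pooling found in [1], which come from common items and from rates that are unknown or changing.

## V. Extremal workloads

### Example 1: The threshold is necessary

Suppose $d(x)/L\to d_0<D$ along a subsequence. Choose $\theta_k>0$ with $\sum_k\theta_k=1$ and
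$$\tfrac12\sum_ks_k-d_0>\tfrac12\sum_ks_k\theta_k. \tag{5}$$
This is possible by putting most of the weight on a flow with the smallest size. Let $\eta_k=\theta_k/s_k$, and fix $\beta\in(0,1)$.

Flow $k$ has $x$ rare items of rate $\eta_kL/x$. It also has $h$ popular items, whose common rate $p^{(k)}$ solves $he^{-p^{(k)}L}=\beta\theta_kL$. Then
$$m_k(L)=h-\beta\theta_kL+\eta_kL^2+o(1).$$
Choose $h$ so that $\mathbb ES(L)=x+O(1)$. Then $h=\Theta(x)$ and $p^{(k)}\to1$. Hence (4) holds with $\kappa_k=\eta_k\delta_0+\beta\theta_k\delta_1$ and $\sigma_k^2=\eta_k$, so
$$r_k(v)=\eta_k+\beta\theta_ke^{-v},\qquad s_kg_k(v)=\theta_k\big(v+\beta s_k(1-e^{-v})\big).$$
Put $\zeta_k=s_k\xi_k$, which has variance $s_k\theta_k$, and $\zeta=\sum_k\zeta_k$.

For the pool, Lemma 3(b) gives $P_p(x)/L\to\sum_k\eta_k+\beta\,\mathbb Ee^{-T}$, where
$$T+\beta\Big(\sum_ks_k\theta_k\Big)(1-e^{-T})=-\zeta .$$
We have $T\ge-\zeta-\bar s$, and $T\to-\zeta$ as $\beta\to0$. By dominated convergence,
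$$\mathbb Ee^{-T}\to\exp\Big(\tfrac12\sum_ks_k\theta_k\Big). \tag{6}$$

For separation, write $s_kn_k=s_km_k(L)+z_kL$. The capacity constraint becomes $\sum_kz_k\le d_0+o(1)$. For fixed $z_k$, Lemma 3(a) gives $f_k(n_k)/L\to\eta_k+\beta\theta_kQ_k^\beta(z_k)$, where
$$Q_k^\beta(z)=\mathbb Ee^{-T_k},\qquad s_kg_k(T_k)=z-\zeta_k .$$
As in (6), $Q_k^\beta(z)\to\exp((s_k/2-z)/\theta_k)$ when $\beta\to0$.

Both limits, first in $x$ and then in $\beta$, pass through the minimum over allocations. In each case, nonnegative nonincreasing functions converge to continuous functions that tend to infinity at $-\infty$. Allocations of bounded cost therefore have all $z_k$ bounded below, and hence bounded. On bounded sets the convergence is uniform.

Finally, Jensen's inequality gives, whenever $\sum_kz_k\le d_0$,
$$\sum_k\theta_k\exp\Big(\frac{s_k/2-z_k}{\theta_k}\Big)\ge\exp\Big(\tfrac12\sum_ks_k-d_0\Big).$$
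By (5), this exceeds the limit in (6). For a small fixed $\beta$, we conclude that $\liminf P_s^*(x+d)/P_p(x)>1$ along the subsequence.

### A common construction for unit sizes

In the remaining examples, flow $k$ has $h_k$ popular items of rate $1$, and some rare items. For a chosen integer $w$, we take $h=\lfloor(x-w)/M\rfloor$ and $h_k\in\{h,h+1\}$ with $\sum_kh_k=x-w$.

Consider a pooled or private cache with room for its popular items and $a\ge0$ more. Among the items it serves, let $U(u)$ count the popular ones older than $u$, and let $Z(u)$ count the rare ones of age at most $u$. These counts are independent. The number $X$ of popular items missing from the cache satisfies
$$\min\{U(u),Z(u)-a\}\le X\le\max\{U(u),Z(u)-a\}. \tag{7}$$
Indeed, if $Z-a\ge U$, the cache is filled with items of age at most $u$, so $U\le X\le Z-a$. Otherwise it contains all such items, so $Z-a\le X\le U$. The popular items contribute $\mathbb EX$ to the miss rate.

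A *tail of rate $\eta$* means $n$ rare items of rate $\eta/n$, with $n\to\infty$. Its count $Z(u)$ converges in law, together with its mean, to a Poisson variable of mean $\eta u$. Since $G$ is a supremum, we may use this limit in (7).

### Example 2: Fewer than $M-1$ extra slots

Let $w=1$, and give each flow one rare item of rate $\eta\to0$. The pool always contains a rare item. By (7) with $u=\eta^{-1/3}$,
$$P_p(x)\le(M-1)\eta+xe^{-u}+(M\eta u)^2=(M-1)\eta+o(\eta).$$

A separation with some $n_k<h_k$ misses at rate at least $1$. Any other separation of $x+d$ slots has $n_k=h_k$ for at least $M-1-d$ flows. Such a flow lacks only its oldest item. The largest age among its popular items has mean $H_{h_k}$, so the oldest item is popular with probability $\eta H_{h_k}+o(\eta)$. Thus $f_k(h_k)=(1+H_{h_k})\eta+o(\eta)$, and
$$G(x,d)\ge\Big(1-\frac d{M-1}\Big)(1+H_h),\qquad H_h=L+O(1).$$

### Example 3: Exactly $M-1$ extra slots

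Let $w=M$, and give each flow a tail of rate $\eta=L^{-1-1/M}$. Use (7) with $u=2L$ and the bound $(Z-M)_+\le\binom Z{M+1}$. This gives
$$P_p(x)\le M\eta+1/x+(2M\eta L)^{M+1}=O(\eta).$$

Every separation of $x+M-1$ slots has a flow with $n_k\le h_k+1$. For that flow at $u=\ln h$, we have $\mathbb P[U\ge1]\ge1/2$ and $\mathbb P[Z\ge2]=\Theta(L^{-2/M})$. By (7), its miss rate is $\Omega(L^{-2/M})$. Hence $G(x,M-1)=\Omega(L^{1-1/M})$.

### Example 4: The power law

Let $y=L/d$. Since $G\ge1$, we may assume that $y$ exceeds a large constant. Put
$$z=\frac{\ln y}M,\qquad\vartheta=1+\frac1d,\qquad I(j,\mu)=j\ln\frac j\mu-j+\mu .$$
Choose $\mu$ with $I(\vartheta\mu,\mu)=z$. Since $1/(3d^2)\le I(\vartheta,1)\le1/(2d^2)$, we have $2d^2z\le\mu\le3d^2z$.

Take $w=\lceil M\vartheta\mu\rceil=O(L^3)$, $u_1=\ln(h/d)$ and $u_2=u_1+\ln y$. Give each flow a tail of rate $\eta=\mu/u_2=\Theta(dz/y)$.

For the pool, $\mathbb EU(u_2)\le2Md/y$, and $Z(u_2)$ is Poisson with mean $M\mu$. Markov's inequality for $\vartheta^Z$ gives $\mathbb P[Z\ge w+j]\le\vartheta^{-j}/y$. Hence $\mathbb E(Z-w)_+\le d/y$, and (7) yields $P_p(x)=O(dz/y)$.

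Every separation of $x+d$ slots has a flow with $n_k\le h_k+a$, where $a=\lfloor(w+d)/M\rfloor=\vartheta\mu+O(d)$. For this flow, $\mathbb P[U(u_1)\ge d]\ge1/2$ by (1). The count $Z(u_1)$ is Poisson with mean $\mu'=\mu-\eta\ln y=\mu-O(d)$.

Let $a+d\le j<a+2d$. On the segment from $(\vartheta\mu,\mu)$ to $(j,\mu')$, both partial derivatives of $I$ are $O(1/d)$. Hence $I(j,\mu')\le z+O(1)$. Stirling's bound gives
$$\mathbb P[Z(u_1)=j]\ge\frac{e^{-I(j,\mu')}}{e\sqrt j}=\Omega\Big(\frac{y^{-1/M}}{d\sqrt z}\Big).$$
Sum over these $d$ values of $j$. By (7), the flow misses at rate $\Omega(d\,y^{-1/M}z^{-1/2})$. Therefore $G(x,d)=\Omega(y^{1-1/M}z^{-3/2})$.

## VI. Conclusion

For a fixed number of disjoint Poisson flows with one item size each, the worst-case gain of pooling is worth $\frac12(\sum_ks_k-\min_ks_k)\ln x$ units of space, to leading order. For unit sizes, the gain in miss probability changes order at $M-1$ extra slots and then follows a power law with exponent $1-1/M$. We have not determined the logarithmic correction in Theorem 2(iii), or the behavior when $M$ grows with $x$.

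## VII. Proofs

### A. Proof of Lemma 1

(a) The difference $f(n-1)-f(n)$ is the mean rate of the item in position $n$ of the recency order, or zero if there is none. Condition on the first $n-1$ items and on the unordered pair $\{i,j\}$ that follows. Let $\rho$ be the total rate outside the first $n-1$ items. The order $(i,j)$ has probability proportional to $1/(\rho-p_i)$. The more popular item is thus at least as likely to come first, so the differences are nonincreasing.

(b) We may assume $n\ge1$ and $\varepsilon>0$. Let $A$ be the given set and $X=\max_{i\in A}p_i\tau_i$, so that $\mathbb EX=H_n$. Let $t_*$ be the $(n+1)$th smallest age. Each missing item of $A$ has rate at most $X/t_*$. The number of these items equals the number of cached items outside $A$.

For $j\notin A$, let $t_j$ be the $n$th smallest age among the other items. Item $j$ is cached exactly when $\tau_j<t_j$, and then $t_*=t_j$. Since $\tau_j$ is independent of $(X,t_j)$, the miss rate of $A$ is at most
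$$\sum_{j\notin A}\mathbb E\Big[X\,\frac{1-e^{-p_jt_j}}{t_j}\Big]\le H_n\varepsilon .$$
The other items contribute at most $\varepsilon$.

(c) Let $V=\{i:p_it>\ln(4n+4)\}$. Exactly $(N(t)-n)_+$ missing items have age at most $t$. So the items outside $V$ contribute at most $\ln(4n+4)\,\mathbb E(N(t)-n)_+/t$.

Any $n+1$ or fewer items of $V$ all have age at most $t$ with probability at least $3/4$. The hypothesis therefore forces $|V|\le n$. Put $a=n-|V|$, let $N'$ count the items outside $V$, and let $F_j(u)=\mathbb P[N'(u)\ge j]$. By independence, for $r\ge1$,
$$F_{a+r}(t)\le\tfrac43\,\mathbb P[N(t)\ge n+r]\le\tfrac23. \tag{8}$$

For $j\ge1$, the function $F_j(u)/(u(1-F_j(u)))$ is nondecreasing. To see this, multiply $u$ by $\gamma\ge1$. The odds $e^{p_iu}-1$ of each event $\{\tau_i\le u\}$ grow by a factor of at least $\gamma$. Multiplying all these odds by exactly $\gamma$ reweights $\mathbb P[N'=y]$ by $\gamma^y$, which multiplies the odds of $\{N'\ge j\}$ by at least $\gamma$. Any further increase only raises $F_j$.

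With (8), this gives $F_{a+r}(u)/u\le4\,\mathbb P[N(t)\ge n+r]/t$ for $u\le t$.

Now condition on the ages in $V$. Its $r$th oldest item $i$ is missing exactly when $N'(\tau_i)\ge a+r$. This item contributes
$$p_i\mathbf 1\{\tau_i\le t\}F_{a+r}(\tau_i)\le\frac4t\Big(\max_{j\in V}p_j\tau_j\Big)\mathbb P[N(t)\ge n+r].$$
Summing over $r$ and taking expectations bounds the contribution of $V$ by $4H_n\mathbb E(N(t)-n)_+/t$. ∎

### B. Proof of Lemma 2

If $K=\{k\}$, then $n_k\ge x$ and $f_k(n_k)\le P$, as required. Assume $|K|\ge2$.

Call the $x$ most popular items of the workload *heavy*, and the others *light*. The light items have total rate at most $P$. Fix $t>0$ and an item $i$ of a flow $k\in K$. Put $Y=S^{-i}(t)$, $\mu=tP$ and $q_j=1-e^{-p_jt}$.

**Step 1.** We show that if $\mathbb P[Y\ge x]<1/2$, then
$$\mathbb E(Y-x-c)_+\le\frac{2\mu}{c+1}\,\mathbb P[Y\ge x]. \tag{9}$$

Among the items other than $i$, let $Z$ count the light ones of age at most $t$, and let $U$ count the heavy ones older than $t$. Then $Y-x+U\le Z$. For a light item $j\ne i$,
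$$\mathbb P[\tau_j\le t,\ Y>x]=q_j\,\mathbb P[Y^{-j}\ge x]\le p_jt\,\mathbb P[Y\ge x].$$
Summing over $j$ gives
$$\mathbb E[Y-x+U;\ Y>x]\le\mathbb E[Z;\ Y>x]\le\mu\,\mathbb P[Y\ge x]. \tag{10}$$
This proves (9) for $c\le1$.

For $c\ge2$, note that $\mathbb EY<x$ by (1). Expanding a covariance over the Bernoulli summands of $Y$, we obtain
$$\begin{aligned}\mathbb E(Y-x-1)_+^2&\le\mathbb E\big[(Y-\mathbb EY)(Y-x-1)_+\big]=\sum_{j\ne i}q_j(1-q_j)\,\mathbb P[Y^{-j}>x]\\&=\sum_{j\ne i}q_j\,\mathbb P[\tau_j>t,\ Y>x]\le\mathbb E[U+\mu;\ Y>x]\le2\mu\,\mathbb P[Y\ge x].\end{aligned}$$
Here we used $q_j\le1$ for heavy items, $\sum q_j\le\mu$ for light items, and (10). Finally,
$$(Y-x-c)_+\le\frac{(Y-x-1)_+^2}{4(c-1)},$$
and $4(c-1)\ge c+1$. This proves (9).

**Step 2.** Let $\nu^{(l)}$ be the measure $\nu_{n_l}$ of flow $l$, and put $w_l(t)=\min\{\nu^{(l)}([0,t])/B,\,1/2\}$. We show that
$$\mathbb P[Y\ge x]\ge\mathbb P[N_k^{-i}(t)\ge n_k]\prod_{l\in K\setminus\{k\}}w_l(t). \tag{11}$$
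This is immediate if $\mathbb P[Y\ge x]\ge1/2$, so assume otherwise.

Let $J$ be the set of $l\in K\setminus\{k\}$ with $\mathbb P[N_l(t)>n_l]\le1/2$, and let $J'$ be the rest of $K\setminus\{k\}$. By Lemma 1(c) and the choice of $B$,
$$w_l(t)\le\frac{c+1}{2\mu}\,\mathbb E(N_l(t)-n_l)_+\ \ (l\in J),\qquad w_l(t)\le\mathbb P[N_l(t)\ge n_l]\ \ (l\in J'). \tag{12}$$

Take integers $j_l\ge1$ for $l\in J$. Since the flows are independent and $|J|\le M-1$,
$$\mathbb P[N_k^{-i}(t)\ge n_k]\prod_{J}\mathbb P[N_l(t)\ge n_l+j_l]\prod_{J'}\mathbb P[N_l(t)\ge n_l]\le\mathbb P\Big[Y\ge x+\sum_J(c+j_l)\Big].$$
The right side is zero if $\mathbb P[Y\ge x]=0$. Otherwise, by (2), it is at most
$$\mathbb P[Y\ge x]\prod_J\mathbb P[Y\ge x+c+j_l\mid Y\ge x].$$
Summing over all $j_l$ and applying (9) and (12) proves (11).

**Step 3.** Multiply (11) by $p_i^2e^{-p_it}$, integrate over $t$, and sum over the items of the flows in $K$. The functions $w_k$ are absolutely continuous, vanish at zero, and satisfy $B\,dw_k\le d\nu^{(k)}$. Hence
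$$P\ge\sum_{k\in K}\int\prod_{l\ne k}w_l\,d\nu^{(k)}\ge B\int d\Big(\prod_{k\in K}w_k\Big)=B\prod_{k\in K}w_k(\infty).\qquad∎$$

### C. Proof of Lemma 3

**Step 1: Convergence of the counts.** Only $O(x)$ items have $p_i>1$, because each contributes at least $1/2$ to some $m_k(L)$. So, for fixed $v$ and $\delta>0$,
$$\sum_{p_i>1+\delta}p_i^2e^{-p_i(L+v)}=O(x^{-\delta}).$$
The measures in (4) have bounded mass. They therefore have subsequential weak limits on $[0,1]$. Along such a subsequence, locally uniformly in $v$,
$$\frac{R_k(L+v)}L\to r_k(v),\qquad\frac{R_k'(L+v)}L\to r_k'(v),\qquad\frac{m_k(L+v)-m_k(L)}L\to g_k(v).$$

The ratio $\operatorname{Var}N_k(L)/L^2$ is the integral of $(1-e^{-\lambda L})/(\lambda L)$ against the measure in (4). The integrand is at most $\min\{1,1/(\lambda L)\}$, so every limit point is at most $\kappa_k(\{0\})$. This proves (4).

By Lindeberg's theorem, $(N_k(L)-m_k(L))/L\Rightarrow\xi_k$. The increment $N_k(L+v)-N_k(L)$ has variance $O(L)$. Hence, with bounded second moments,
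$$\frac{N_k(L+v)-m_k(L)}L\Rightarrow\xi_k+g_k(v). \tag{13}$$
If $\kappa_k\ne0$, then $g_k$ is strictly increasing and $g_k(-\infty)=-\infty$. In particular $m_k(L)/L\to\infty$, so $n\ge0$ eventually in (a).

**Step 2: Part (b).** Let $\nu(A)=\sum_ip_i\mathbb P[\tau_i\in A,\ S(\tau_i)>x]$ and $r=\sum_kr_k$. The density of $\nu$ at $u$ lies between
$$-R'(u)\,\mathbb P[S(u)>x]\qquad\text{and}\qquad-R'(u)\,\mathbb P[S(u)>x-\bar s].$$
By (13), at $u=L+v$ both probabilities tend to $\mathbb P[T<v]$, except possibly at one value of $v$. For fixed $A,A'>0$, it follows that
$$\frac{\nu([L-A,L+A'])}L\to\int_{-A}^{A'}(-r'(v))\,\mathbb P[T<v]\,dv .$$

The limit points of $\nu((L+A',\infty))/L$ lie between $r(A')\mathbb P[T<A']$ and $r(A')$. Both bounds tend to $r(\infty)$ as $A'\to\infty$, because $T$ is finite whenever $r(\infty)>0$. Therefore
$$\nu([L-A,\infty))/L\to\mathbb E\,r(\max\{T,-A\}).$$
Letting $A\to\infty$ gives the lower bound in (b).

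If all rates are at most $C$, then $\nu([0,L-A])\le C\,\mathbb E(S(L-A)-x)_+$. After division by $L$, this bound tends to
$$C\,\mathbb E\Big(\sum_ks_k\big(\xi_k+g_k(-A)\big)-y\Big)_+,$$
which vanishes as $A\to\infty$. This completes (b).

**Step 3: Part (a).** Apply Step 2 to flow $k$ alone, with unit size and capacity $n$. Only the bound on $[0,L-A]$ changes. For large $A$, (13) gives $\mathbb P[N_k(L-A)>n]\le1/2$ eventually. Lemma 1(c) then supplies the same bound with $C=\ell_n/(L-A)$. Since $n=O(x)$, this is eventually at most $6$.

**Step 4: Part (c).** Let $\Lambda\in[0,1]$ have law $e^{-\lambda v}\kappa_k(d\lambda)/r_k(v)$. At the point $g_k(v)$, differentiation gives
$$-\phi_k'=\mathbb E\Lambda,\qquad\phi_k''=\frac{\operatorname{Var}\Lambda}{r_k(v)}.$$
If $g_k(\infty)<\infty$, then $r_k(\infty)=0$, so the extension by zero is continuous and convex. In that case $\sigma_k=0$. In general $\sigma_k^2\le\kappa_k(\{0\})\le r_k(v)$ and $\operatorname{Var}\Lambda\le\mathbb E\Lambda\le1$. All claims in (c) follow. ∎

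### D. Proof of Lemma 4

**Step 1: Smoothing.** Let $Z$ be standard normal and $\theta_0=1+\max_k\omega_k$. Replace $\psi_k(z)$ by
$$\mathbb E\psi_k(z-\epsilon Z)+\epsilon e^{-z/\theta_0}.$$
This preserves the curvature inequality. By Jensen's inequality, it can only increase the left side of the claim. As $\epsilon\to0$, the upper limit of the new right side is at most the old one. This follows from the reverse Fatou lemma, with domination provided by the equal split.

We may thus assume that $\psi_k$ is smooth, that $\psi_k''>0$, and that $-\psi_k'$ maps $\mathbb R$ onto $(0,\infty)$. In place of the Lipschitz condition, $\psi_k$ and its derivatives are now $O(e^{|z|})$.

**Step 2: Interpolation.** For $0\le u\le1$, let
$$V_k(u,z)=\mathbb E\psi_k(z-\sqrt u\,\zeta_k),\qquad W(u,z)=\min_{\sum z_k=z}\sum_kV_k(u,z_k).$$
Primes denote derivatives in $z$. Each $V_k(u,\cdot)$ has the properties just listed, including the curvature inequality. Also $\partial_uV_k=\omega_kV_k''/2$.

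The minimum is attained at the unique split where all $-V_k'$ equal a common value $\pi>0$. This split is smooth in $(u,z)$ by the implicit function theorem. At this split, put $\theta_k=\pi/V_k''$ and $\theta=\sum_k\theta_k$. Then
$$W'=-\pi,\qquad W''=\frac\pi\theta,\qquad\partial_uW=\frac\pi2\sum_k\frac{\omega_k}{\theta_k},\qquad\frac{\omega_k}{\theta_k}\le s_k .$$
Some $z_k$ is at least $z/|K|$, so $\pi=O(e^{|z|})$. The quantities $W'$, $\partial_uW$ and $(\sum_k\omega_k)W''$ are all $O(\pi)$.

We may therefore differentiate
$$J(u)=\mathbb E\,W\big(u,\ z+Du-\sqrt{1-u}\,\zeta\big)$$
under the expectation. Gaussian integration by parts gives
$$J'(u)=\mathbb E\Big[\partial_uW+DW'-\frac12\sum_k\omega_kW''\Big]=\mathbb E\Big[\frac\pi2\Big(\sum_k\frac{\omega_k}{\theta_k}\Big(1-\frac{\theta_k}\theta\Big)-2D\Big)\Big].$$
The inner sum is at most
$$\sum_Ks_k\Big(1-\frac{\theta_k}\theta\Big)\le\sum_Ks_k-\min_Ks_k\le2D .$$
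Hence $J(1)\le J(0)$, which is the claim. ∎

### E. Proof of Theorem 1

Example 1 proves necessity. For sufficiency, recall that $G\ge1$ and that $G$ is nonincreasing in $d$. We may therefore assume $d/L\to D$. Suppose, for a contradiction, that some sequence of finite workloads with $x\to\infty$ has
$$\liminf\frac{P_s^*(x+d)}{P_p(x)}>1. \tag{14}$$

Put $\delta=D/(2+2\sum_ks_k)$ and $a=\delta L$. Since $P_s^*(x+d)>0$, the total size of the items exceeds $x+d$. So, for large $x$, there is a time $t$ with $\mathbb ES(t)=x+1+a$. Rescale the rates to make $t=L$.

Let $\mu=LR(L)$, and pass to a subsequence along which $\mu/L^2$ converges in $[0,\infty]$.

**Case 1: The limit is $0$ or $\infty$.** Let $X$ be $N_k(L)-m_k(L)$ or $\mathbb ES(L)-S(L)$. It is a sum of independent centered variables bounded by $\bar s$, with variance at most $\bar s^2\mu$. Its second and fourth moments give
$$\mathbb E(X-a)_+\le\Delta:=\min\Big\{\bar s\sqrt\mu,\ \frac{\bar s^4(\mu+3\mu^2)}{a^3}\Big\}.$$
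We have $\Delta=o(\mu/L)=o(R(L))$. This follows from the first term when the limit is $\infty$, and from the second when it is $0$.

Allocate $n_k=\lceil m_k(L)+a\rceil$. This uses at most $x+DL/2+O(1)\le x+d$ space. By (3),
$$P_s^*(x+d)\le R(L)+O(\Delta).$$

For the pool, keeping only the items older than $L$ gives
$$P_p(x)\ge R(L)-\sum_ip_i\,\mathbb P[\tau_i>L,\ S(\tau_i)\le x].$$
Put $\lambda=\ln(2\mathbb ES(L))=O(L)$, and split the sum at $p_iL=\lambda$.

At most $(x-S(L))_+$ cached items are older than $L$. So the items with $p_iL\le\lambda$ contribute at most $(\lambda/L)\mathbb E(x-S(L))_+$.

There are at most $2\mathbb ES(L)=e^\lambda$ other items. Each contributes at most
$$p_ie^{-p_iL}\,\mathbb P[S(L)\le x]\le(\lambda/L)e^{-\lambda}\,\mathbb P[S(L)\le x].$$
Together these bounds give
$$P_p(x)\ge R(L)-\frac\lambda L\,\mathbb E(x+1-S(L))_+\ge R(L)-O(\Delta).$$
This contradicts (14).

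**Case 2: The limit is positive and finite.** Pass to a subsequence as in Lemma 3. The set $K=\{k:\kappa_k\ne0\}$ is nonempty, and $(x-\mathbb ES(L))/L\to-\delta$. For $k\notin K$, the limits $r_k$, $g_k$ and $\xi_k$ vanish.

For $k\in K$, put $\psi_k(z)=\phi_k(z/s_k)$ and $\zeta_k=s_k\xi_k$. By Lemma 3(c), these satisfy the hypotheses of Lemma 4, and each $\psi_k$ is 1-Lipschitz.

Let $T$ be as in Lemma 3(b), with $y=-\delta$. The numbers $s_kg_k(T)$ sum to at most $-\delta-\zeta$, and $\psi_k(s_kg_k(T))=r_k(T)$. Both statements also hold when $T=\infty$. Since $W$ is nonincreasing,
$$\liminf\frac{P_p(x)}L\ge\rho:=\mathbb E\sum_kr_k(T)\ge\mathbb EW(-\delta-\zeta).$$
Moreover $\rho>0$, because $T\le0$ whenever $\zeta\ge0$.

Fix $\epsilon>0$. By Lemma 4 and the Lipschitz property, there are numbers $z_k$ with
$$\sum_Kz_k=D-\delta-\epsilon,\qquad\sum_K\mathbb E\psi_k(z_k-\zeta_k)\le\mathbb EW(-\delta-\zeta)+2\epsilon .$$
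Allocate $n_k=\lceil m_k(L)+Lz_k/s_k\rceil$ for $k\in K$, and $n_k=\lceil m_k(L)\rceil$ otherwise. The space used is $x+(D-\epsilon)L+O(1)$, which is at most $x+d$ for large $x$.

For $k\notin K$, inequality (3) gives $f_k(n_k)\le R_k(L)+O(\sqrt{LR_k(L)})=o(L)$. For $k\in K$, Lemma 3(a) applies. Hence
$$\limsup\frac{P_s^*(x+d)}L\le\mathbb EW(-\delta-\zeta)+2\epsilon\le\rho+2\epsilon .$$
Since $\rho>0$ and $\epsilon$ is arbitrary, this contradicts (14). ∎
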